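# A Note on Learning Sparse Polynomials by Shrinking Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Bshouty's theorem that polynomials with $n$ variables and at most $t$ terms over a field of size $q$ are PAC-learnable with membership queries under the uniform distribution. For error $\epsilon$ and confidence $1-\delta$, the learner asks

$$(t/\epsilon)^{O(q\log q)}\log n\,\log(1/\delta)$$

queries, takes time polynomial in this bound and $n$, and outputs a sum of terms of the target. The proof rests on one inclusion–exclusion identity, which shrinks a counterexample until brute-force interpolation is affordable. The same step gives exact learning from membership and equivalence queries when each term has few variables. A separate refinement lowers the PAC bound to $t^{O(\log q)}\epsilon^{-3}\log n\,\log(1/\delta)$.

## 1 Introduction

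This note is about learning an unknown polynomial

$$f=\sum_{\alpha}c_\alpha x_1^{\alpha_1}\cdots x_n^{\alpha_n}$$

with at most $t$ terms over a finite field $\mathcal F$ of size $q$. Schapire and Sellie [SS93] learned multilinear polynomials from membership and equivalence queries. Bshouty [B95] proved that arbitrary polynomials are PAC-learnable under the uniform distribution with $t^{O(q\log q)}\log n$ membership queries, by a hypothesis with at most $t$ terms.¹ Bshouty and Mansour [BM02] gave an interpolation approach that covers constant-bounded product distributions. Multiplicity automata [BBB+00] handle all distributions, but the hypothesis is then an automaton.

We reprove both theorems of [B95], assuming only Lagrange interpolation. Theorem 1 is the exact learning result for $k$-multivariate polynomials, that is, those with at most $k$ variables in each term. Theorem 2 is the PAC-learning result.

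The closest argument is Bshouty's algorithm over $GF(2)$ [B19, Lemma 41], refined in [B22]. It subtracts the terms already found, shrinks a point where the remainder is nonzero, and reads off a new term, much as in the learning of monotone DNF [A88]. The shrinking is done with random masks. Its analysis needs a lower bound on the probability that a polynomial is nonzero, and a bound on the time the random process takes.

We keep this outer loop, as well as the estimate of [B95] for long terms, and replace the shrinking step. Cut the nonzero coordinates of a counterexample into $k+1$ blocks. A term with at most $k$ variables misses a block. By inclusion–exclusion, if only such terms are present, some nonempty union of blocks can be set to zero without losing the counterexample. This step is deterministic and works over every finite field. It requires no zero test and no analysis of a random process. The coefficient operators, the set of subterms and the approximate constancy tests of [B95] are not needed either.

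The two ingredients of the step are known separately. The identity is the vanishing of a finite difference of order $k+1$, familiar from low-degree testing [AKK+05]. Splitting into $k+1$ blocks is a device of group testing, where the tests are monotone and a single block can be discarded (see [VKM19]). Group testing is also used in [EKPR26] to learn real polynomials whose coefficients are assumed not to cancel. The point of this note is that the identity lets block splitting work in spite of cancellation.

Section 2 proves the identity. Sections 3.1 and 3.2 deduce the two theorems. Section 3.3, on which they do not depend, improves the bound.

¹ This notation suppresses $\epsilon$ and $\delta$. The algorithm of [B95] spends up to $q^{\lceil q\ln(2t/\epsilon)\rceil}$ queries to evaluate a coefficient, so its dependence on $\epsilon$ has the form given in Theorem 2. In Theorem 3 the exponent of $1/\epsilon$ does not depend on $q$.

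## 2 Preliminaries

Throughout, $n,t\ge2$, $k\ge1$ and $0<\epsilon,\delta\le1/2$, and $\log$ has base 2. The learner knows the bound $t$. A membership query at $a\in\mathcal F^n$ returns $f(a)$. An equivalence query with $h$ either confirms that $h=f$ or returns a counterexample, a point where they differ. The *error* of $h$ is $\Pr[h(a)\ne f(a)]$ for uniform $a$.

Since $x^q=x$ on $\mathcal F$, we keep all exponents below $q$. This reduction creates no additional terms or variables. Every function $p:\mathcal F^s\to\mathcal F$ is such a polynomial, namely

$$p(x)=\sum_{b\in\mathcal F^s}p(b)\prod_{i=1}^s\bigl(1-(x_i-b_i)^{q-1}\bigr).\tag{1}$$

The representation is unique, since there are as many such polynomials as functions.

A *term* includes its nonzero coefficient, and a *part* of $g$ is the sum of a subset of its terms. For a set $S$ of coordinates, let $g_S$ be $g$ with the variables outside $S$ set to zero. This substitution deletes some terms and leaves the others unchanged, so $g_S$ is a part of $g$. By (1), it can be found with $q^{|S|}$ queries to $g$.

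Let $\operatorname{supp}(a)=\{i:a_i\neq0\}$. Call $a$ *$k$-clean* for $g$ if every term of $g$ with more than $k$ variables vanishes at $a$. This property is preserved when the support of $a$ shrinks, and when $g$ is replaced by a part of $g$.

Suppose that $a$ is $k$-clean for $g$, and partition $\operatorname{supp}(a)$ into blocks $B_1,\dots,B_{k+1}$. For $I\subseteq\{1,\dots,k+1\}$, let $a^I$ be $a$ with the blocks $B_j$, $j\in I$, set to zero. Then

$$\sum_{I\subseteq\{1,\dots,k+1\}}(-1)^{|I|}\,g(a^I)=0.\tag{2}$$

It suffices to check this for each term $T$ of $g$. If $T(a)=0$, then every $T(a^I)$ is zero. Otherwise $T$ has at most $k$ variables, so it misses some block $B_j$. Then the summands for $I$ and $I\cup\{j\}$ cancel for each $I$ not containing $j$.

The summand of (2) for $I=\emptyset$ is $g(a)$, and it cannot be the only nonzero one. We have proved:

**Lemma 1.** *If $a$ is $k$-clean for $g$ and $g(a)\ne0$, then for any partition of $\operatorname{supp}(a)$ into $k+1$ blocks there is a nonempty $I$ with $g(a^I)\ne0$.*

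## 3 The Algorithm

### 3.1 Terms with at most $k$ variables

Both learners use the following procedure, which has query access to a polynomial $g$.

> **Extract**$(g,a,k)$
>
> 1. If $g(a)=0$, return $0$.
> 2. While $|\operatorname{supp}(a)|>k$: partition $\operatorname{supp}(a)$ into $k+1$ blocks whose sizes differ by at most one. Search all nonempty $I$ for one with $g(a^I)\ne0$, and replace $a$ by $a^I$. If there is none, return $0$.
> 3. For $S=\operatorname{supp}(a)$, compute $g_S$ by (1) and return it.

The output is always a part of $g$. Suppose that initially $a$ is $k$-clean and $g(a)\ne0$. Step 2 preserves both properties, so by Lemma 1 its search never fails. In step 3 we then have $g_S(a)=g(a)\ne0$, so the output is nonzero.

When the support has size $s>k$, each block has size at least $\lfloor s/(k+1)\rfloor\ge s/(2k+2)$. Each replacement therefore multiplies $s$ by at most $1-1/(2k+2)$. Hence step 2 has $O(k\log n)$ iterations, with fewer than $2^{k+1}$ queries in each. Step 3 asks at most $q^k$ queries. This proves:

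**Lemma 2.** *Extract$(g,a,k)$ asks $O(k2^k\log n+q^k)$ queries and returns a part of $g$. This part is nonzero if $a$ is $k$-clean for $g$ and $g(a)\ne0$.*

The learner starts with $h=0$ and changes its hypothesis only by the update

$$h\leftarrow h+\mathrm{Extract}(f-h,\,a,\,k).\tag{3}$$

A query to $f-h$ costs one query to $f$. If $h$ is a part of $f$, then $f-h$ is the sum of the remaining terms, and (3) moves some of them to $h$. So, whichever points $a$ are used, **$h$ is always a part of $f$, and after $t$ changes it must equal $f$.**

If $f$ is $k$-multivariate, every point is $k$-clean for $f-h$. Applying (3) to any counterexample therefore changes $h$, and we obtain:

**Theorem 1.** *A polynomial over $\mathcal F$ with at most $t$ terms, each with at most $k$ variables, can be learned exactly and deterministically with at most $t$ equivalence queries and*

$$O\bigl(t(k2^k\log n+q^k)\bigr)$$

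*membership queries. Every hypothesis is a part of the target, and the time is polynomial in the query bound and $n$.*

The corresponding bounds in [B95] are $kt$ and $kt^2q^{k+1}\log n$. If $k$ is unknown, try $k=1,2,\dots$ on each counterexample until $h$ changes. The cost bounds grow geometrically, so the total has the same order.

### 3.2 PAC-learning

Now let $f$ be any polynomial with at most $t$ terms, and put

$$k=\lceil q\ln(2t/\epsilon)\rceil,\qquad m=\lceil(2/\epsilon)\ln(t/\delta)\rceil.$$

The learner applies (3) to independent uniform points $a$. It outputs $h$ as soon as $m$ consecutive points leave $h$ unchanged.

A term is nonzero only when all its variables are nonzero. Hence

$$\Pr[a\text{ is not }k\text{-clean for }f]\le t(1-1/q)^k\le te^{-k/q}\le\epsilon/2.$$

Suppose the current $h$ has error greater than $\epsilon$. With probability at least $\epsilon/2$, the next point is both a counterexample and $k$-clean, and by Lemma 2 it then changes $h$. So this $h$ is output with probability at most $(1-\epsilon/2)^m\le\delta/t$. A run has at most $t$ hypotheses other than $f$, so the output has error greater than $\epsilon$ with probability at most $\delta$.

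There are at most $(t+1)m$ calls to Extract, and $2^k\le q^k\le q(2t/\epsilon)^{q\ln q}$. Lemma 2 now gives the main theorem.

**Theorem 2.** *Polynomials over $\mathcal F$ with at most $t$ terms are PAC-learnable under the uniform distribution, with error at most $\epsilon$ and confidence $1-\delta$, from*

$$(t/\epsilon)^{O(q\log q)}\log n\,\log(1/\delta)$$

*membership queries, in time polynomial in this bound and $n$. The hypothesis is a part of the target, and so has at most $t$ terms.*

### 3.3 A smaller exponent

The exhaustive searches in Extract ignore the fact that $g=f-h$ has at most $t$ terms. They can be shortened by the halving argument from sparse interpolation [RB91, CDG+91], which [B22] uses for a similar saving over $GF(2)$. Keep $k$ and $m$ as above, and let $r=\lfloor\log 2t\rfloor$.

Let $p\ne0$ have at most $2t$ terms, and list them. While more than one term remains, choose a variable whose exponent is not the same in all remaining terms. Among the exponents that occur, pick a least frequent one, and keep only the terms that have it. The list stays nonempty and at least halves each time, so the set $J$ of chosen variables has size at most $r$. No other term of $p$ has the same exponents on $J$ as the survivor. Setting the variables outside $J$ to 1 thus leaves a nonzero polynomial, which is nonzero at some point. This proves:

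**Lemma 3.** *Let $p\ne0$ have at most $2t$ terms. Then*

1. *there are a set $J$ of at most $r$ variables and a vector $\beta$ such that exactly one term of $p$ has exponents $\beta$ on $J$;*
2. *$p$ is nonzero at a point with at most $r$ coordinates different from 1.*

Call a point *near* if at most $r+1$ of its coordinates differ from 1. In dimension at most $k+1$, the number of near points is at most

$$N=\sum_{j\le r+1}\binom{k+1}{j}q^j\le q^{2r+2}\Bigl(1+\frac1q\Bigr)^{k+1}\le q^{2r+2}\,\frac{2et}{\epsilon}=\frac{t^{O(\log q)}}{\epsilon}.$$

*New step 2.* For $y\in\mathcal F^{k+1}$, let $a*y$ be $a$ with each block $B_j$ multiplied by $y_j$. Search only for a near $y$ that has a zero coordinate and satisfies $g(a*y)\ne0$. Replace $a$ by $a*y$, or return $0$ if there is no such $y$. As before, a replacement removes at least one block from the support.

This search succeeds when $a$ is $k$-clean and $g(a)\neq0$. Indeed, the polynomial $G(y)=g(a*y)$ has at most $t$ terms. By Lemma 1, its restriction to $y_j=0$ is nonzero for some $j$. Part 2 of Lemma 3, applied to that restriction, supplies $y$.

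*New step 3.* Here $g_S\neq0$ and $|S|\le k$, and it is enough to return one term of $g_S$. Go through the at most $N$ pairs $(J,\beta)$ with $J\subseteq S$, $|J|\le r$ and $\beta\in\{0,\dots,q-1\}^J$. For each pair, let $p$ be the sum of the terms of $g_S$ that have exponents $\beta$ on $J$. A value $p(b)$ costs at most $q^r$ queries: fix the variables of $g_S$ outside $J$ according to $b$, interpolate in the variables of $J$, and evaluate at $b$ the summand with exponents $\beta$.

Compute $p$ at all near points of $\mathcal F^S$. If $p$ is a single term $c\prod_i x_i^{\alpha_i}$, these values reveal it. We have $c=p(1,\dots,1)\ne0$, and setting all variables but $x_i$ to 1 gives $cx_i^{\alpha_i}$. Skip the pair if the values do not have this form. Otherwise they define a candidate term $T$, which we return if it agrees with $p$ at all near points.

Since $p-T$ has at most $2t$ terms, part 2 of Lemma 3 shows that agreement forces $p=T$. So any returned $T$ is a term of $g$. By part 1, some pair succeeds.

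The modified procedure has both correctness properties of Lemma 2. As $k\le N$, it asks

$$O(Nk\log n+N^2q^r)=t^{O(\log q)}\epsilon^{-2}\log n$$

queries. The analysis of Section 3.2 applies unchanged, with at most $(t+1)m$ calls, and gives:

**Theorem 3.** *Theorem 2 holds with the query bound*

$$t^{O(\log q)}\,\epsilon^{-3}\log n\,\log(1/\delta).$$
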